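# When Is One Corrupted Observation per Image Enough? A Sample Complexity Dichotomy for Known Local Degradations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised restoration methods try to match supervised training from a single corrupted observation of each image. We determine when this is possible for all image distributions, given finitely many known training degradations and a known test degradation. Suppose first that images have finitely many grey levels and that each degradation acts independently on blocks of pixels. Then only the training degradations that are *less noisy* than the test degradation, in the sense of Körner and Marton, are useful. If they satisfy a linear condition, every reconstructor has an unbiased unsupervised loss whose variance is bounded independently of the image size. Otherwise, unless the test observation is lossless, every method needs exponentially many samples in the number of pixels, in the worst case, to close a fixed gap in mean squared error. For local linear operators with Gaussian noise, including blurs, we prove a corresponding dichotomy between polynomial and exponential sample size. In that setting a version of the auxiliary vector loss of Ke and Schönlieb covers the whole polynomial side.

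## I. Introduction

Restoration networks are usually fitted to pairs of corrupted and clean images. In microscopy, astronomy and medical imaging the clean images are often missing. Two independent observations of each scene can replace them [2], [3], but a second acquisition may be impossible as well.

Ke and Schönlieb [1] train with one observation per image. They perturb it by an auxiliary vector with the same mean and covariance as the noise, and show that the resulting loss approximates the mean squared error (MSE) of partially linear denoisers. In their deblurring experiments, one observation per image performs as well as two and comes within 0.15 dB of supervised training. Their analysis, however, concerns the error of the blurred image. It leaves open when single observations suffice to learn the restoration itself.

In this work we answer that question for known local degradations, with no restriction on the network or on the dependence between pixels. The answer turns on the idea of matching two moments. One need not be able to simulate the test observation from a training observation. It is enough to reproduce each statistic of the test observation with the same mean and essentially no larger variance. The less noisy order of information theory [15] provides this for images of any size. Conversely, a training degradation outside this order can be made useless by hiding image structure from it.

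We prove two necessary and sufficient conditions, each for a finite family of training degradations.

- Theorem 1 treats blockwise degradations of images with finitely many grey levels. Poisson noise, impulse noise, missing pixels and nonlinear sensors are allowed. The sample size is either independent of the image size or exponential in it.
- Theorem 5 treats local linear operators with Gaussian noise. The sample size is either polynomial or exponential.

For Gaussian noise it follows that single observations suffice for deblurring with the training kernels. They do not suffice for blur followed by subsampling, however varied the kernels are. It also follows that denoising at a level slightly below the training noise level needs exponentially many samples.

The lower bounds concern worst-case image distributions. The upper bounds assume a known noise law, unlike [1]. The exception is Corollary 8, which needs only a variance bound for binary images.

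## II. Related work

### A. Unsupervised losses for restoration

Unbiased losses are known when the test degradation equals an invertible training degradation. Examples are generalized SURE [6] and the loss estimate behind discrete universal denoising [7]. Other methods corrupt the data further and train on the resulting task [1], [8]–[11]. The survey [5] describes both families. Klug et al. [4] study sample complexity when independent noisy targets are available.

Another line of work asks whether the law of the measurements determines the image model [12], [13]. Exact minimizers of suitable consistency losses can recover denoisers below the noise level of the data [14]. Our lower bounds apply even when the image distribution is identifiable. We know of no earlier necessary and sufficient condition for learning a restoration task from subexponentially many single observations.

### B. Comparison of channels

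Our tools come from information theory and statistics. The less noisy order is due to Körner and Marton [15]. Its description by the $\chi^2$ divergence and its stability under products are known; see Makur and Polyanskiy [16]. Obtaining estimators from $\chi^2$ inequalities by duality follows Polyanskiy and Wu [17]. For Gaussian linear models, the comparison of experiments reduces to a matrix inequality [21].

Lemma 3 is a one-bit form of the wiretap theorem of Csiszár and Körner [18], proved by soft covering [19]. The linear code in Proposition 4 follows Ozarow and Wyner [20]. We prove the forms that we need. The new step is to show that these two sets of tools meet exactly and characterize unsupervised restoration.

## III. The proposed method

An image $\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)$ consists of $m$ blocks of $k$ pixels, so it has $d=km$ pixels. Each block lies in a fixed finite set $\mathcal X\subset[-1,1]^k$. The law $\pi$ of $\mathbf x$ is arbitrary and unknown.

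A *channel* $W$ assigns to each $x\in\mathcal X$ a probability measure $W(\cdot\mid x)$ on some measurable space. For a signed measure $P$ on $\mathcal X$, write $PW=\sum_xP(x)W(\cdot\mid x)$. We make the following assumptions.

**(A1)** The channels $W_1,\dots,W_G$ and probabilities $p_g>0$ are known. A training sample is a pair $(g,\mathbf y)$. The index $g$ is drawn with probability $p_g$, independently of $\mathbf x$, and $W_g$ acts independently on each block to produce $\mathbf y$. The $N$ training samples are independent.

**(A2)** The test observation $\mathbf w$ is produced in the same way, from a new image, by a known channel $V$.

**(A3)** The channel $V$ is lossy: two distinct blocks have output laws that are not mutually singular.

If (A3) fails, the test image can be recovered exactly without training.

A *reconstructor* is any measurable map $R$ from test observations to $[-1,1]^d$. Its risk is
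$$\mathcal J_{\rm mse}(R)=\tfrac1d\,\mathbb E\|R(\mathbf w)-\mathbf x\|^2 .$$
The smallest possible risk is the *Bayes risk*. Given $M$ reconstructors, supervised training selects one within $\varepsilon$ of the best, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(M/\delta))$ pairs. Throughout, $\varepsilon,\delta\in(0,1/2)$.

We call the task **hard** if there is $c>0$ with the following property. For all large $m$ there is a family of at most $2^m$ image distributions such that every learner using $N\le e^{cm}$ samples has, for some member, an expected risk at least $c$ above the Bayes risk. The learner may know the family and may output any reconstructor. By comparison, $O(m)$ supervised pairs suffice to select among the Bayes reconstructors of the family to any fixed accuracy.

The channel $W$ is *less noisy* than $V$, written $W\succeq V$, if
$$I(U;\text{output of }W)\ \ge\ I(U;\text{output of }V)$$
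for every finite-valued variable $U$ jointly distributed with the input block. Here $I$ denotes mutual information. Let
$$S(W)=\Big\{x\mapsto\int t\,dW(\cdot\mid x)\ :\ t\text{ bounded and measurable}\Big\}\subset\mathbb R^{\mathcal X}$$
be the space of functions of a block that have an unbiased estimator under $W$. Put
$$D=\{g:W_g\succeq V\},\qquad S=\sum_{g\in D}S(W_g),$$
with $S=\{0\}$ if $D$ is empty. Writing $x^{(j)}$ for the $j$th pixel of a block, our condition is
$$x\mapsto x^{(j)}\varphi(x)\ \text{ belongs to }S\quad\text{for all }\varphi\in S(V)\text{ and }j\le k. \tag{1}$$
It involves a single block and does not depend on $m$ or $\pi$.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) If (1) holds, there is a constant $K$, independent of $m$, such that every reconstructor $R$ has a loss $\mathcal L_R(g,\mathbf y)$ satisfying*
$$\mathbb E(\mathcal L_R\mid\mathbf x)=\tfrac1d\,\mathbb E\big(\|R(\mathbf w)-\mathbf x\|^2-\|\mathbf x\|^2\mid\mathbf x\big),\qquad \mathbb E(\mathcal L_R^2\mid\mathbf x)\le K \tag{2}$$
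*for every image. For every $\pi$, a number $N=O(K\varepsilon^{-2}\log(M/\delta))$ of samples then suffices to select, among any $M$ reconstructors, one within $\varepsilon$ of the best with probability at least $1-\delta$.*

*(ii) If (1) fails, the task is hard.*

### A. Matching two moments

**Lemma 2.** *Let $\mathbf y$ and $\mathbf w$ be the outputs of product channels $W'=\bigotimes_{i\le m}W_i'$ and $V'=\bigotimes_{i\le m}V_i'$, where $W_i'\succeq V_i'$ for all $i$. For every bounded $f$ and every $\eta>0$ there is a bounded $T$ such that, for all $x\in\mathcal X^m$,*
$$\mathbb E(T(\mathbf y)\mid x)=\mathbb E(f(\mathbf w)\mid x),\qquad \mathbb E(T(\mathbf y)^2\mid x)\le\mathbb E(f(\mathbf w)^2\mid x)+\eta .$$

*Proof.* For a strictly positive measure $P$ and a signed measure $\Delta$ on the inputs of a channel $W$, define
$$\chi_W(\Delta,P)=\int r_\Delta^2\,d(PW),\qquad r_\Delta=\frac{d(\Delta W)}{d(PW)} .$$
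The function $r_\Delta$ is bounded by $\max_x|\Delta(x)|/P(x)$.

*One block.* Suppose $W\succeq V$, $P$ is a probability measure and $\Delta$ has total mass zero. Let $U=\pm1$ be uniform and draw the input from $P+tU\Delta$. As $t\to0$, the mutual information between $U$ and the output of $W$ is $t^2\chi_W(\Delta,P)/2+O(t^4)$. Hence
$$\chi_V(\Delta,P)\le\chi_W(\Delta,P). \tag{3}$$
Adding $aP$ to $\Delta$ adds $a^2$ to both sides, and rescaling $P$ rescales both sides equally. Thus (3) holds for every $\Delta$ and every strictly positive $P$.

*Many blocks.* Let $P>0$ and $\Delta$ be measures on $\mathcal X^m$. Fix a block $i$ and any product channel on the other blocks. Denote its output by $u$ and its density, with respect to a common dominating measure, by $q(u\mid x_{-i})$. Put
$$P_u(x_i)=\sum_{x_{-i}}P(x)\,q(u\mid x_{-i}),$$
and define $\Delta_u$ likewise. Either $P_u$ is strictly positive or $P_u=\Delta_u=0$. The quantity $\chi$ for the whole channel is the integral over $u$ of the one-block quantity at $(\Delta_u,P_u)$. Replacing $V_i'$ by $W_i'$ one block at a time therefore gives $\chi_{V'}\le\chi_{W'}$.

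*A fixed image distribution.* Let $P>0$ be a probability measure. By the Cauchy–Schwarz inequality,
$$\Big|\int f\,d(\Delta V')\Big|\le\|f\|_{L^2(PV')}\,\chi_{W'}(\Delta,P)^{1/2}.$$
So $r_\Delta\mapsto\int f\,d(\Delta V')$ is a well-defined linear functional on the finite-dimensional subspace $\{r_\Delta\}$ of $L^2(PW')$. Its norm is at most $\|f\|_{L^2(PV')}$. Its Riesz representative $T$ is bounded and satisfies $\mathbb E_PT^2\le\mathbb E_Pf^2$. Taking $\Delta$ to be a point mass shows that $T$ has the required mean at every $x$. Call any bounded statistic with these means *unbiased*.

*All images at once.* Consider the vectors $v\in\mathbb R^{\mathcal X^m}$ for which some unbiased $T$ satisfies $v(x)\ge\mathbb E(T^2-f^2\mid x)$ for all $x$. They form a nonempty convex set. If the lemma failed, this set would miss the open convex set $\{v:\max_xv(x)<\eta\}$. Separation would give a probability measure $P$ with $\mathbb E_P(T^2-f^2)\ge\eta$ for all unbiased $T$.

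Mix $P$ with a proportion $t$ of the uniform law to obtain $P'>0$. Then
$$\mathbb E_{P'}(T^2-f^2)\ge(1-t)\eta-t\|f\|_\infty^2>0$$
for small $t$ and all unbiased $T$. This contradicts the previous step. ∎

In particular, $W\succeq V$ implies $S(V)\subset S(W)$.

### B. Learning a reconstructor from corrupted samples

*Proof of Theorem 1(i).* By (A3), $\mathcal X$ contains a nonzero block. Taking $\varphi=1$ in (1) shows that $D$ is nonempty. Hence $S(V)\subset S$.

Choose a basis of $S$ whose elements each lie in some $S(W_g)$ with $g\in D$, and choose a bounded unbiased estimator of each element. This gives linear maps $\psi\mapsto t_g^\psi$ on $S$ and a constant $K_0$ such that
$$\psi(x)=\sum_{g\in D}\int t_g^\psi\,dW_g(\cdot\mid x),\qquad\|t_g^\psi\|_\infty\le K_0\|\psi\|_\infty .$$

Let $R_i$ be the $i$th output block of $R$. For a value $u$ of the test observation outside block $i$, set
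$$\psi_{i,u}(x)=\frac1k\int\Big(\|R_i(u,w)\|^2-2\langle R_i(u,w),x\rangle\Big)\,V(dw\mid x).$$
The first term lies in $S(V)$, and the second lies in $S$ by (1). Thus $\psi_{i,u}\in S$, and $\|\psi_{i,u}\|_\infty\le3$.

Consider the hybrid channel that applies $W_g$ to block $i$ and $V$ to all other blocks. Its statistic
$$f_{g,i}(u,y_i)=t_g^{\psi_{i,u}}(y_i)$$
is bounded by $3K_0$. The outputs of different blocks are independent given $\mathbf x$, so
$$\sum_{g\in D}\mathbb E(f_{g,i}\mid\mathbf x)=\tfrac1k\,\mathbb E\big(\|R_i(\mathbf w)-\mathbf x_i\|^2-\|\mathbf x_i\|^2\mid\mathbf x\big).$$
The hybrid output is not available. However, Lemma 2 gives a statistic $T_{g,i}(\mathbf y)$ of the actual observation with the same conditional mean and with conditional second moment at most $10K_0^2$. Define
$$\mathcal L_R(g,\mathbf y)=\frac{1_{\{g\in D\}}}{p_g}\cdot\frac1m\sum_{i=1}^mT_{g,i}(\mathbf y).$$
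This has the mean in (2). By Jensen's inequality its conditional second moment is at most $10K_0^2\sum_gp_g^{-1}$. Take $K\ge1$ at least this large.

For selection, split the samples into $\lceil8\log(M/\delta)\rceil$ groups of size $\lceil64K/\varepsilon^2\rceil$. By Chebyshev's inequality, each group average of $\mathcal L_R$ is within $\varepsilon/4$ of $\mathbb E\mathcal L_R$ with probability at least $3/4$. By Hoeffding's inequality, their median is that close with probability at least $1-\delta/M$. Choose the reconstructor with the smallest median. ∎

**Remark 1.** The proof estimates all $M$ risks up to a common constant. It therefore also applies to a risk averaged over finitely many test channels that each satisfy (1). The reconstructor need not be told which test channel was used, as in the deblurring experiments of [1].

### C. Image distributions that cannot be learned

A channel that is not less noisy than $V$ can miss a bit that $V$ reads reliably. We write TV for total variation distance.

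**Lemma 3.** *If $W\succeq V$ fails, then for every $\xi>0$ there are $n$ and laws $Q_0,Q_1$ on $\mathcal X^n$ with the following properties.*

1. *Some test on the output of $V^{\otimes n}$ distinguishes $Q_0$ from $Q_1$ with both error probabilities at most $\xi$.*
2. *${\rm TV}(Q_0W^{\otimes n},Q_1W^{\otimes n})\le\xi$.*

The proof is in Appendix A. We use such bits to control a fixed fraction of the image.

**Proposition 4.** *Assume (A1) and (A2), and let $P_0,P_1$ be laws on $\mathcal X$. Draw a uniform bit $b$, draw a block from $P_b$, and observe it through $V$. Let $e_0$ and $e_1$ be the smallest expected squared errors for this block with and without knowledge of $b$. Suppose that $e_1>e_0$ and that $P_0W_g=P_1W_g$ for all $g\in D$. Then the task is hard.*

*Proof.* Assume first that some index lies outside $D$.

*Key cells.* For each $g\notin D$, take the pair of laws given by Lemma 3 with $\xi=1/(100G)$. To store a bit $s$, draw bits $(s_g)_{g\notin D}$ uniformly subject to their sum being $s$ modulo 2. Store each $s_g$, independently, with the pair of laws belonging to $g$. We call the result a *key cell*. It occupies a fixed number $n$ of blocks.

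Through $V$, the bit $s$ can be read with error probability at most $0.01$. Through $W_g$ with $g\notin D$, the output laws for $s=0$ and $s=1$ are within $0.01$ in total variation. Indeed, the bits other than $s_g$ are independent of $s$, and once they are fixed only the part storing $s_g$ differs. These two output laws can therefore be written as
$$0.99\,\nu+0.01\,\nu_s, \tag{4}$$
where $\nu$ does not depend on $s$. We say that the cell is *exposed* when the second component is used.

*A code.* Let $\ell=\lfloor m/(4n+1)\rfloor$. For large $\ell$ there is a binary $2\ell\times4\ell$ matrix $\Gamma$ such that, over $\mathbb F_2$:

- (a) every nonzero $a\in\mathbb F_2^{2\ell}$ gives a word $a\Gamma$ of weight greater than $0.16\ell$;
- (b) any set of at most $0.08\ell$ columns of the last $\ell$ rows is linearly independent.

To see this, choose $\Gamma$ uniformly. With $h_2$ the binary entropy, a union bound shows that (a) or (b) fails with probability at most
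$$2^{\ell(4h_2(0.04)-2)}+2^{\ell(4h_2(0.02)-1)} .$$
This tends to zero, since $h_2(0.04)<0.25$ and $h_2(0.02)<0.15$.

*The family.* For $\theta\in\mathbb F_2^\ell$, define $\pi_\theta$ as follows. Draw $\beta,\gamma\in\mathbb F_2^\ell$ uniformly and independently. Store the bits of $(\beta,\gamma)\Gamma$ in $4\ell$ key cells. Draw $\ell$ further blocks, called *targets*, the $i$th from $P_{\beta_i+\theta_i}$. All these draws are independent given $(\beta,\gamma)$. Give the remaining blocks a fixed value.

Put $\eta=e^{-\ell/1250}$. By Hoeffding's inequality, among $4\ell$ independent events of probability at most $0.01$, more than $0.08\ell$ occur with probability at most $\eta$.

*The training data hardly depend on $\theta$.* If $g\in D$, the law of the target outputs does not depend on $\beta+\theta$. The law of the sample is then the same for all $\theta$.

If $g\notin D$, use (4) and condition on the set of exposed cells. This set is independent of $(\beta,\gamma)$. When it has at most $0.08\ell$ elements, (b) shows that the exposed bits are uniform and independent of $\beta$. The vector $\beta+\theta$ is then uniform and independent of the key outputs, so the conditional law of the sample does not depend on $\theta$.

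Consequently, the laws of the $N$ training samples under $\pi_\theta$ and $\pi_0$ are within $N\eta$ in total variation.

*The risk.* A reconstructor that knows $\theta$ can read the key cells of the test image. By (a), it recovers $\beta$ with probability at least $1-\eta$. The squared error of a block is at most $4k$. So the Bayes error on each target is at most $e_0+4k\eta$.

Now take any learner and draw $\theta$ uniformly. Replacing its training data by data from $\pi_0$ changes its expected error on a target by at most $4kN\eta$. After this replacement, the vector $\beta+\theta$ of the test image is uniform and independent of both its key cells and the training data. The targets are then independent draws from $(P_0+P_1)/2$, and the error on each is at least $e_1$.

On the other blocks the learner cannot beat the Bayes reconstructor. Its excess risk, averaged over $\theta$, is therefore at least
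$$\frac{\ell}{km}\big(e_1-e_0-4k(N+1)\eta\big).$$
Since $\ell/m$ tends to a positive constant, the task is hard.

If every index lies in $D$, omit the key cells and take $\ell=m$ and $\beta=0$. The same argument applies with $\eta=0$. ∎

*Proof of Theorem 1(ii).* If $D$ is empty, let $P_0,P_1$ be the point masses at the two blocks in (A3). Then $e_0=0<e_1$.

Otherwise, $S$ contains $S(V)$ and in particular the constants. Since (1) fails, there are $\varphi=\int f\,dV\in S(V)$, an index $j$ and a vector $\Delta\perp S$ such that
$$\sum_x\Delta(x)\,x^{(j)}\varphi(x)\ne0 .$$
Let $P_0,P_1$ be the uniform law plus and minus a small multiple of $\Delta$. They have equal output laws under $V$ and under every $W_g$ with $g\in D$. They give different values to $\mathbb E(x^{(j)}f(w))$. Hence their posterior means differ with positive probability, and $e_1>e_0$.

In both cases Proposition 4 applies. ∎

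### D. Learning deblurring and other linear problems

A blur couples neighbouring blocks, so it needs a separate treatment. Index the blocks by $\mathbb Z^2$. A *pattern* is a finitely supported map $u:\mathbb Z^2\to\mathbb R^k$. A *local operator* has the form
$$(Au)(i)=\sum_ja(j)\,u(i-j),$$
where only finitely many of the matrices $a(j)$ are nonzero. Examples are blur, blur followed by subsampling, colour mosaics and block compressive sensing.

Images are now supported in a square of $m$ blocks, with arbitrary pixel values in $[-1,1]$. We observe
$$\mathbf y=A_g\mathbf x+\mathbf n,\qquad\mathbf w=C\mathbf x+\mathbf n'$$
on this square enlarged by the range of the operators. The local operators $A_1,\dots,A_G,C$ are known, $g$ is drawn and recorded as in (A1), and both noises are white Gaussian with known variance $\sigma^2>0$. Unequal noise levels can be absorbed into the operators. After a common rescaling, $\|A_g\|\le1$.

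We say that $A$ *dominates* $C$ if $\|Au\|\ge\|Cu\|$ for every pattern $u$. For two blurs, this compares the moduli of their frequency responses at every frequency.

**Theorem 5.** *In this Gaussian model, let $D$ be the set of indices $g$ for which $A_g$ dominates $C$.*

*(i) Suppose that no nonzero pattern is annihilated by all $A_g$ with $g\in D$. Then, for every $\pi$, a number $N=O(m^\kappa\varepsilon^{-3}\log(M/\delta))$ of samples suffices to select, among any $M$ reconstructors, one within $\varepsilon$ of the best with probability at least $1-\delta$. The exponent $\kappa$ and the implied constant depend only on the operators, the $p_g$ and $\sigma$.*

*(ii) Otherwise, and in particular if $D$ is empty, the task is hard.*

Let $H=\sum_{g\in D}p_gA_g^\top A_g$, regarded as a matrix on the $d$ pixels of the square. Let $h$ be its smallest eigenvalue. The next lemma is proved in Appendix A.

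**Lemma 6.** *Under the hypothesis of (i), $h\ge c\,m^{-\kappa}$ for constants $c>0$ and $\kappa\ge0$.*

*Proof of Theorem 5(i).* For $g\in D$, write $C=B_gA_g$ on the square, with $\|B_g\|\le1$. Let $\mathbf z,\mathbf z'$ be independent white Gaussian vectors of variance $\sigma^2$, and let $\alpha>0$. Starting from the pair $(\mathbf y+\alpha\mathbf z,\ \mathbf y-\mathbf z/\alpha)$ of [1], define
$$\hat{\mathbf w}=B_g(\mathbf y+\alpha\mathbf z)+\sqrt{1+\alpha^2}\,(I-B_gB_g^\top)^{1/2}\mathbf z',\qquad\mathbf t=\mathbf y-\mathbf z/\alpha .$$
Given $(\mathbf x,g)$, these vectors are jointly Gaussian and uncorrelated, hence independent. The law of $\hat{\mathbf w}$ is $\mathcal N(C\mathbf x,(1+\alpha^2)\sigma^2I)$, whatever $g\in D$ is. The law of $\mathbf t$ is $\mathcal N(A_g\mathbf x,\sigma_\alpha^2I)$, where $\sigma_\alpha^2=\sigma^2(1+\alpha^{-2})$.

With $p_D=\sum_{g\in D}p_g$, use the loss
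$$\mathcal L_R=\frac{1_{\{g\in D\}}}{d}\left(\frac{\|R(\hat{\mathbf w})\|^2}{p_D}-2\big\langle R(\hat{\mathbf w}),H^{-1}A_g^\top\mathbf t\big\rangle\right). \tag{5}$$
Averaging over $\mathbf t$ and then over $g$ shows that $\mathbb E\mathcal L_R+\mathbb E\|\mathbf x\|^2/d$ is the risk of $R$ at noise variance $(1+\alpha^2)\sigma^2$.

For a fixed vector $r\in[-1,1]^d$,
$$\sum_{g\in D}p_g\,\mathbb E\big(\langle A_gH^{-1}r,\mathbf t\rangle^2\mid\mathbf x,g\big)\le(d+\sigma_\alpha^2)\langle r,H^{-1}r\rangle\le\frac{d(d+\sigma_\alpha^2)}h .$$
Since $h\le p_D$, it follows that
$$\mathbb E\mathcal L_R^2\le\frac{10+8\sigma_\alpha^2/d}{h}. \tag{6}$$

Let $d'=O(m)$ be the dimension of $\mathbf w$. Given $\mathbf x$, the relative entropy of $\hat{\mathbf w}$ with respect to $\mathbf w$ is at most $d'\alpha^4/4$. By Pinsker's inequality, the extra noise changes each risk by at most $\alpha^2\sqrt{2d'}$. Choose $\alpha^2=\varepsilon/(8\sqrt{d'})$. The change is then below $\varepsilon/4$, and (6) is $O(m^\kappa/\varepsilon)$ by Lemma 6. The median procedure of Section III-B completes the proof. ∎

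*Proof of Theorem 5(ii).* Choose a nonzero pattern $v$ with $A_gv=0$ for all $g\in D$. For each $g\notin D$, choose a pattern $u_g$ with $\|Cu_g\|>\|A_gu_g\|$. Scale these patterns to have entries in $[-1,1]$.

Place disjoint squares of a fixed size in the image. Choose the size so that each pattern, and its image under each operator, fits in one square. Restrict attention to images that contain one of $\pm v,\pm u_g$ in each square and vanish elsewhere. On these images every operator, with its noise, acts independently on the squares. We obtain an instance of (A1) and (A2), whose number of blocks is proportional to $m$. All remaining measurements are pure noise.

The mutual information of a uniform sign observed in Gaussian noise increases strictly with its amplitude. The input $\pm u_g$ therefore shows that, for $g\notin D$, the channel of $A_g$ is not less noisy than that of $C$. Let $P_0,P_1$ be the point masses at $v$ and $-v$. They have equal outputs for $g\in D$, and $e_0=0<e_1$. Proposition 4 applies. ∎

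Remark 1 also applies to the loss (5).

## IV. Consequences

### A. One observation versus two

Usually the tasks of interest are the training operators themselves. Call a local operator *injective* if it annihilates no nonzero pattern.

**Corollary 7.** *In the model of Theorem 5, consider the tasks $C=A_1,\dots,A_G$.*

*(a) With one observation per image, all of them have polynomial sample size if and only if each $A_g$ is dominated by an injective member of the family.*

*(b) With two observations per image, having independent operators and noises, all of them have polynomial sample size if and only if the $A_g$ have no common nonzero null pattern.*

*When the respective condition fails, at least one task is hard.*

*Proof.* Sufficiency in (a) is Theorem 5(i). Conversely, each $A_g$ is dominated by a maximal member $A$ of the family. Every member that dominates $A$ has the same null patterns as $A$. So the task $C=A$ is hard unless $A$ is injective.

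For (b), apply Theorem 5 to the stacked operators $(A_g;A_{g'})$. Each of these dominates $A_g$, which gives sufficiency. A common null pattern is annihilated by all the stacked operators, which gives necessity. ∎

Every nonzero blur is injective, because Laurent polynomials have no zero divisors. Thus, with Gaussian noise and finitely many kernels, one observation per image suffices for deblurring with polynomial sample size. The error is measured on the sharp image, and no partial linearity is needed.

Blur followed by subsampling has fewer outputs than inputs per block, so it is never injective. Single observations then fail for every finite family of kernels, including those for which pairs succeed.

### B. Changing the noise level

Take $\sigma=1$, $A_1=I/\sigma_{\rm train}$ and $C=I/\sigma_{\rm test}$, before the common rescaling. If $\sigma_{\rm test}\ge\sigma_{\rm train}$, then $h$ is constant, and (6) gives a sample size bounded independently of $m$. If $\sigma_{\rm test}<\sigma_{\rm train}$, the task is hard. In both cases the law of the training data determines $\pi$, so identifiability does not detect this threshold.

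### C. Training noise of unknown distribution

For binary images, Lemma 2 has an explicit form that uses only the mean and a bound on the variance of the noise.

**Corollary 8.** *Let $\mathcal X=\{-1,1\}$, and let $V$ flip each pixel with probability $p\in(0,1/2)$. Suppose the training data are $\mathbf y=\mathbf x+\mathbf n$. Given $\mathbf x$, let the noise pixels be independent, with mean zero and variance at most $s^2$, and otherwise unknown. If*
$$s^2\le\frac{4p(1-p)}{(1-2p)^2},$$
*then the conclusion of Theorem 1(i) holds with a loss that does not depend on the noise law. For any larger $s^2$, there is such a noise for which the task is hard.*

*Proof.* Put $\rho=1-2p$. Write
$$\mathbb E\big((R_i(\mathbf w)-\mathbf x_i)^2-1\mid\mathbf x_i,\mathbf w_{-i}\big)=F_i(\mathbf w_{-i})+\mathbf x_iG_i(\mathbf w_{-i}),$$
where $|F_i|,|G_i|\le3$. Extend $F_i$ and $G_i$ from the cube to polynomials that are affine in each variable, and set
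$$\mathcal L_R=\frac1m\sum_i\big(F_i(\rho\mathbf y_{-i})+\mathbf y_iG_i(\rho\mathbf y_{-i})\big).$$
Given $\mathbf x$, the vectors $\rho\mathbf y$ and $\mathbf w$ have independent coordinates with the same means. So $\mathcal L_R$ has the mean in (2).

For any such polynomial $F$ and independent variables $\xi_j$ with means $\rho x_j$,
$$\mathbb EF(\xi)^2=\sum_J\big(\partial_JF(\rho x)\big)^2\prod_{j\in J}\operatorname{Var}\xi_j,$$
where $J$ runs over the sets of variables. The hypothesis says that $\operatorname{Var}(\rho\mathbf y_j\mid\mathbf x)\le1-\rho^2=\operatorname{Var}(\mathbf w_j\mid\mathbf x)$. Therefore $\mathbb E(\mathcal L_R^2\mid\mathbf x)\le9(1+\sqrt{1+s^2})^2$.

Conversely, put $q=1/(1+s^2)$. Let $\mathbf y_i=\mathbf x_i/q$ with probability $q$, and $\mathbf y_i=0$ otherwise. This noise has mean zero and variance $s^2$. For uniform $P$ and $\Delta(x)=x/2$, we have $\chi_W=q$ and $\chi_V=\rho^2$. Above the threshold $q<\rho^2$, so (3) fails and $D$ is empty. ∎

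When $\rho^2\le q<\rho$, this erasure noise permits learning although no recorruption can simulate the test observation. Simulation would have to increase the total variation between the two possible outputs of a pixel from $q$ to $\rho$. This gap between the two channel orders is classical [22]. It shows that, outside the Gaussian model, losses with bounded variance can exist where recorruption is impossible.

## V. Conclusion

We have characterized when one corrupted observation per image is enough to compete with supervised restoration over all image distributions, for finite families of known local degradations. For blockwise channels, the criterion combines the less noisy order with a linear condition on one block. For linear operators with Gaussian noise, it combines domination with the absence of a common null pattern. When the criterion fails, no learner avoids exponential sample size without further assumptions on the images.

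The hard distributions are built from codes, so natural images may well be easier. The general loss of Theorem 1 comes from a duality argument, and we do not know when it can be evaluated efficiently. Continuous families of operators, and unknown noise beyond Corollary 8, also remain open.

## Appendix A. Additional proofs for Section III

*Proof of Lemma 3.* Let $y$ and $w$ denote the outputs of $W$ and $V$ for one input block $x$. Choose a finite-valued $U$ and numbers satisfying
$$I(U;y)<r_1<r<r_2<I(U;w).$$
Draw $J=\lceil e^{nr}\rceil$ words $u^1,\dots,u^J$ of length $n$, with independent letters distributed as $U$. Let $Q_0$ be the $n$-fold product of the law of $x$. Under $Q_1$, choose one of the words uniformly, and draw the blocks independently from their conditional laws given its letters.

Let $\Lambda_j^W$ be the density of the output law of word $u^j$ with respect to $Q_0W^{\otimes n}$, and define $\Lambda_j^V$ likewise. When the random word $u^j$ generates the output, the law of large numbers gives
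$$n^{-1}\log\Lambda_j^W\to I(U;y),\qquad n^{-1}\log\Lambda_j^V\to I(U;w)$$
in probability.

Now draw the output from $Q_0W^{\otimes n}$, independently of the words. Given this output, the $\Lambda_j^W$ are independent with mean one. Split each according to whether it exceeds $e^{nr_1}$. The large part has expectation $o(1)$ by the first limit. The small part has second moment at most $e^{nr_1}$. Hence
$$\mathbb E\Big|\frac1J\sum_j\Lambda_j^W-1\Big|\le o(1)+\sqrt{e^{nr_1}/J}\ \to\ 0 .$$
The left side is twice the expected total variation in property 2.

For property 1, decide in favour of $Q_1$ when $\max_j\Lambda_j^V>e^{nr_2}$. Under $Q_0$ this has probability at most $Je^{-nr_2}\to0$, by Markov's inequality. Under $Q_1$ its probability, averaged over the words, tends to one by the second limit. For large $n$, some choice of words makes the sum of the total variation and the two error probabilities at most $\xi$. ∎

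*Proof of Lemma 6.* Let $\hat a_g(\omega)$ be the Fourier symbol of $A_g$, and put
$$\hat H(\omega)=\sum_{g\in D}p_g\,\hat a_g(\omega)^*\hat a_g(\omega).$$
Its entries are Laurent polynomials with real coefficients in $\zeta_j=e^{\mathrm i\omega_j}$, $j=1,2$. Suppose $\det\hat H$ vanished identically. Then $\hat H$ would have a nonzero null vector of rational functions, and hence one of Laurent polynomials. Its coefficients would form a nonzero pattern $u$ with $\sum_{g\in D}p_g\|A_gu\|^2=0$, contrary to the hypothesis.

Multiply $\det\hat H$ by a monomial to make it a polynomial. Let $n_1$ be its degree in $\zeta_1$, and let $n_2$ be the degree of its leading coefficient as a polynomial in $\zeta_2$. Remove the frequencies at which $\zeta_2$ is within $\eta$ of a root of that coefficient. For each remaining $\zeta_2$, remove those at which $\zeta_1$ is within $\eta$ of a root of the polynomial. The removed set has measure $O(\eta)$. By factorization, $\det\hat H\ge c_1\eta^{n_1+n_2}$ elsewhere. All eigenvalues of $\hat H$ lie in $[0,1]$, so the smallest obeys the same lower bound.

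For $x$ supported on $m$ blocks, $\|\hat x(\omega)\|^2\le m\|x\|^2$. Take $\eta=c_2/m$ with $c_2$ small. The removed set then carries at most half the energy of $x$, and Parseval's identity gives
$$\langle x,Hx\rangle\ge\tfrac12c_1(c_2/m)^{n_1+n_2}\|x\|^2 .$$
This proves the lemma with $\kappa=n_1+n_2$. ∎
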